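# Natural Gradient VI: Global Guarantees for Ill-Conditioned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient variational inference (NGVI) is expected to be insensitive to the conditioning of the posterior. For non-conjugate models, however, the known global guarantees are polynomial in the condition number $\kappa$, and logarithmic dependence has been proved only very near the optimum. We close this gap for smooth log-concave likelihoods in three steps. First, we prove smoothness and Polyak–Łojasiewicz inequalities in the Fisher geometry whose constants, for full-covariance Gaussians, are logarithmic in $\kappa$. Second, we show that NGVI with tempering and clipping converges globally in $\tilde O(d^{5/4})$ exact-gradient iterations. For generalized linear models it needs $\tilde O(\sqrt d)$ iterations, and noise of variance $\sigma^2$ adds $\tilde O(\sigma^2(\sqrt d+1/\varepsilon))$. With Monte Carlo gradients the total cost is nearly linear in $\kappa$, which matches a known lower bound. Finally, we prove an $O(1/T)$ rate for mean-field NGVI without projections or boundary assumptions.

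## 1 Introduction

Variational inference (VI) approximates a Bayesian posterior by minimizing the negative evidence lower bound over a tractable family. Natural gradient VI preconditions each step with the Fisher information of the current approximation [Ama98, KL17]. For Gaussian families the update resembles Newton's method, so one expects it to tolerate ill-conditioning. Wu and Gardner [WG24] confirmed this for conjugate models, where they proved an $O(1/T)$ rate governed by the gradient noise.

Non-conjugate models are harder, because the objective is non-convex in the expectation parameters. Sun, Fatkhullin and He [SFH25, Theorem 4.2] obtained an $O(1/T)$ rate for log-concave likelihoods. Their theorem concerns mean-field Gaussians, projects the iterates onto a box, and assumes that the descent direction points inward on the boundary of the box. They list the removal of each restriction as an open problem. Their constants are polynomials of high degree in the size of the box, which can grow with the condition number $\kappa$.

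Lai and Chen [LC26] recently treated full covariances without projection. They need $O(\kappa^2\log(1/\varepsilon))$ exact-gradient iterations, or $\tilde O(\kappa^3+\kappa^4d/\varepsilon)$ samples, with $\kappa$ measured in the best linear coordinates. They also prove a rate polylogarithmic in $\kappa$, but only locally: their sufficient condition is an initial gap that is polynomially small in $\kappa$. This raises the question of whether polylogarithmic dependence can be achieved globally.

**Contributions.** We show that it can. Let $r\le d$ be the number of linear forms on which each likelihood term depends, so that $r=1$ for generalized linear models (GLMs).

- **Landscape of the Variational Objective.** For full covariances, the smoothness constant and the inverse Polyak–Łojasiewicz (PL) constant are both $\tilde O(\sqrt r)$. The PL inequality holds up to an objective gap of $\tilde\Omega(\sqrt r)$ (Theorems 3.1 and 3.2).
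- **Global Convergence with Polylogarithmic Dependence on $\kappa$.** A tempered and clipped natural gradient method reaches accuracy $\varepsilon$ from an explicit starting point in
$$\tilde O\big(d^{1/2}r^{3/4}(1+\sigma^2)+r^{3/2}\sigma^2/\varepsilon\big)$$
iterations (Theorem 4.2, our main result). With Monte Carlo gradients it uses $\tilde O(\kappa\,\mathrm{poly}(d)/\varepsilon)$ samples, and this exponent of $\kappa$ is optimal (Corollary 4.3).
- **Mean-field Guarantees without Projection.** For any block-diagonal covariance structure, the unmodified method converges at rate $O(\kappa^3\sigma^2/T)$ (Theorem 4.1). With exact gradients, our two theorems give $\tilde O(\kappa\min\{\kappa,d\})$ iterations for the mean-field family.

### 1.1 Related Work

Convexity in location–scale parameters [CB13, Dom20] underlies the guarantees for Euclidean and Bures–Wasserstein methods [DGG23, DBCS23, KFM+26]. Park, Jang and Chen [PJC26] accelerate such methods, and prove that any algorithm using pointwise derivatives needs $\kappa^{1-o(1)}$ queries. Other analyses of NGVI assume relative strong convexity [GHF26] or bounded iterates [KMKL25]. The table compares global iteration bounds for full covariances and exact Gaussian expectations, up to logarithms.

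| Method | General likelihood | GLM |
|---|---|---|
| Natural gradient [LC26] | $\kappa^2$ | $\kappa^2$ |
| Accelerated proximal gradient [PJC26] | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Generic cutting planes [Vai96] on $\Theta(d^2)$ parameters | $d^2$ | $d^2$ |
| Theorem 4.2 | $d^{5/4}$ | $\sqrt d$ |

The closest precedent for our landscape results is the logarithmic local rate, found in one dimension in [CHH+23] and in general in [LC26]. Related stability estimates for Gaussian-averaged Hessians occur in bandit optimization [LG23].

Tempering [MMA+16] and trust regions [TH15] are established devices in VI. Our temperature schedule follows short-step interior point methods [NN94], and the $\sqrt d$ bound for GLMs parallels that of Lee and Sidford for linear programs [LS19]. The stochastic analysis borrows gradient-dependent smoothness [ZHSJ20], clipping arguments [GDG20, KHS23], epochs [HK14], and two-phase step sizes [Sti19].

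## 2 Background

**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_1$ for the Frobenius and nuclear norms. A *pair* $v=(u,A)$ consists of a vector and a symmetric matrix. Pairs carry the norm $|v|^2=\|u\|^2+\|A\|_F^2$ and its inner product. Throughout, $Z\sim\mathcal N(0,I_d)$. The symbol $\tilde O$ hides polylogarithmic factors in $\kappa,n,d,R,1/\varepsilon,1/\delta$, which are defined below.

### 2.1 Variational Inference and Gaussian Families

As in [SFH25], the prior is $\mathcal N(0,I_d)$. Write $f(z)=-\log p(\mathcal D\mid z)$ and $V(z)=f(z)+\|z\|^2/2$.

**Assumption 1.** We have $f(z)=\sum_{i=1}^nf_i(X_iz)$, where $X_i\in\mathbb R^{r\times d}$, $r\le d$, and each $f_i$ is convex and $C^2$. Moreover, $\nabla^2V\preceq\kappa I$.

Every convex $C^2$ function with bounded Hessian qualifies, with $n=1$ and $r=d$.

Partition the coordinates into $k$ blocks, and let $\Pi$ set the off-diagonal blocks of a matrix to zero. The variational family is $\mathcal Q=\{\mathcal N(m,\Sigma):\Sigma=\Pi\Sigma\succ0\}$. Thus $k=d$ is the mean-field family and $k=1$ is the full-covariance family. We minimize
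$$\ell(q)=\mathbb E_qV-\tfrac12\log\det\Sigma-\tfrac d2,\qquad \ell^*=\min_{\mathcal Q}\ell .$$

Fix $R\ge\max\{1,\|\nabla f(0)\|/\sqrt d\}$ and $q_{\rm ref}=\mathcal N(0,R^2I)$. For $\beta\in(0,1]$, the *tempered objective* is
$$\ell_\beta(q)=\beta\ell(q)+(1-\beta)D_{\rm KL}(q\,\|\,q_{\rm ref})=\mathbb E_qV_\beta-\tfrac12\log\det\Sigma+\text{const}.$$
Here $V_\beta=\beta f+\alpha\|z\|^2/2$ with $\alpha=\beta+(1-\beta)/R^2$. Note that
$$\max\{\beta,R^{-2}\}\le\alpha\le1,\qquad \alpha I\preceq\nabla^2V_\beta\preceq\kappa\alpha I.\tag{1}$$
By coercivity, $\ell_\beta$ has a minimizer $q_\beta\in\mathcal Q$. We write $\Delta_\beta(q)=\ell_\beta(q)-\ell_\beta(q_\beta)$.

### 2.2 NGVI as Stochastic Mirror Descent

Let $(\hat g,\hat H)$ be an estimator of $(\mathbb E_q\nabla f,\mathbb E_q\nabla^2f)$ that is unbiased given the past, with $\hat H$ symmetric. A mirror descent step on $\ell_\beta$ in the expectation parameters is the stochastic natural gradient descent (SNGD) update [KL17]:
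$$\Sigma_+^{-1}=(1-\gamma)\Sigma^{-1}+\gamma\,\Pi(\beta\hat H+\alpha I),\qquad m_+=m-\gamma\Sigma_+(\beta\hat g+\alpha m).\tag{2}$$

### 2.3 Whitened Parameterization

Given $\beta$ and $q=\mathcal N(m,\Sigma)$, define
$$W(x)=V_\beta(m+\Sigma^{1/2}x),\qquad H=\mathbb E\nabla^2W(Z),\qquad G=\big(\mathbb E\nabla W(Z),\ \Pi H-I\big).$$
For $v=(u,A)$ with $A=\Pi A\succ-I$, let $q^v$ be the law of $m+\Sigma^{1/2}(Z+u+AZ)$. Every member of $\mathcal Q$ has this form. The function
$$\varphi(v):=\ell_\beta(q^v)=\mathbb EW(Z+u+AZ)-\log\det(I+A)+\text{const}$$
is convex, and $\nabla\varphi(0)=G$ by Stein's lemma. The norm $|G|$ is within a factor $\sqrt2$ of the Fisher norm of the natural gradient. The corresponding unbiased estimator is
$$\hat G=\big(\Sigma^{1/2}(\beta\hat g+\alpha m),\ \Sigma^{1/2}\Pi(\beta\hat H+\alpha I)\Sigma^{1/2}-I\big).$$

## 3 Landscape Properties of Ill-Conditioned NGVI

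This section bounds the curvature of the objective from above (Section 3.1) and its gradient from below (Section 3.2). Assumption 1 is in force from now on. Set
$$\Lambda=\log\big(128\kappa d(n+d)\big)\ge5,\qquad L=32\max\{k,\sqrt r\Lambda\},$$
$$(\mu,\bar\Delta)=\Big(\frac1{600\sqrt r\Lambda},\ \frac{\sqrt r}{600\Lambda}\Big)\ \text{ if }k=1,\qquad(\mu,\bar\Delta)=\Big(\frac1\kappa,\ \frac{\min\{\kappa,d\}}4\Big)\ \text{ if }k\ge2 .$$
Full proofs are in Appendix A.

### 3.1 Smoothness of Variational Objective

**Theorem 3.1 (Smoothness).** If $\Delta_\beta(q)\le d$, then
$$\varphi(v)\le\varphi(0)+\langle G,v\rangle+\tfrac L2(1+|G|)\,|v|^2\qquad\text{whenever }|v|\le4/L.$$
Consequently, $|G|\le2L\Delta_\beta(q)+\sqrt{2L\Delta_\beta(q)}$.

*Proof sketch.* The second derivative of $\varphi$ averages $\nabla^2W$ against a quadratic function of $Z$. Since $\nabla^2W\succeq0$, truncating the quadratic at level $\Lambda$ compares this average with $H$. The worst-case bound $\kappa$ is needed only on an event of probability about $e^{-\Lambda}$. The symmetry of fourth derivatives then limits the dimension factor to $\sqrt r$.

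**Example 1.** In logistic regression, $X_i=x_i^\top$ and $f_i(t)=\log(1+e^{-y_it})$. We can take $r=1$ and $\kappa=1+n\max_i\|x_i\|^2/4$. Hence $L=O(\Lambda)$ for full covariances, and $L=O(d+\Lambda)$ for the mean-field family.

### 3.2 PL Inequality under Log-concave Likelihood

**Theorem 3.2 (PL Inequality).** For every $\beta\in(0,1]$ and every $q\in\mathcal Q$,
$$|G|^2\ge\mu\min\{\Delta_\beta(q),\bar\Delta\}.$$

*Proof sketch.* Let $k=1$. If $G$ is small, then $H\approx I$, so moving the mean alone is costly. A change of covariance can offset this cost, but only if it is large enough to be penalized by the entropy. Convexity lets us make this comparison for displacements of any size.

**Comparison to the local theory.** For $k=1$ we have $L/\mu=O(r\Lambda^2)$. When $r=d$, this agrees up to logarithms with the local iteration bound of [LC26]. Their bound has better logarithmic factors, and they show that it is sharp in several regimes. The new features here are the size $\bar\Delta$ of the region and the replacement of $d$ by $r$. In particular, a GLM is as well conditioned on this region as a conjugate model, up to logarithms.

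## 4 Convergence of Ill-Conditioned NGVI

Section 4.1 introduces the algorithm. Section 4.2 gives a baseline result for unmodified SNGD, and Section 4.3 states the main theorem. The proofs are in Appendices B and C.

### 4.1 Tempered Stochastic Natural Gradient Descent

The building block is $\mathsf{Epoch}(\beta,\epsilon,p)$. Given a variance bound $\sigma^2$, it sets
$$\rho=\sqrt{\mu\epsilon},\quad \iota=\log\frac{10}p,\quad \tau=32\Big(\rho+\frac{\sigma^2}\rho\Big),\quad \gamma=\frac{10^{-5}\rho}{L\tau\iota},\quad N=\Big\lceil\frac{200}{\gamma\mu}\Big\rceil .$$
It then performs $N$ updates (2), each with the clipped step size $\gamma\min\{1,\tau/|\hat G|\}$.

For accuracy $\varepsilon\in(0,1]$ and failure probability $\delta\in(0,1)$, let
$$\epsilon_0=\frac{\bar\Delta}2,\quad \beta_0=\frac{\epsilon_0}{\kappa dR^2},\quad \eta=\frac1{10}\sqrt{\frac{\epsilon_0}d},\quad S_1=\Big\lceil\frac{\log(1/\beta_0)}{\log(1+\eta)}\Big\rceil,\quad S_2=\max\Big\{0,\Big\lceil\log_2\frac{\epsilon_0}\varepsilon\Big\rceil\Big\}.$$

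> **Temp-SNGD.** Start from $q_{\rm ref}$.
> 1. For $i=0,\dots,S_1-1$, run $\mathsf{Epoch}\big((1+\eta)^i\beta_0,\ \epsilon_0,\ \delta/(2S_1)\big)$.
> 2. For $j=0,\dots,S_2-1$, run $\mathsf{Epoch}\big(1,\ 2^{-j}\epsilon_0,\ \delta/(4(S_2-j)^2)\big)$.
>
> Return the last iterate.

**Importance of tempering and clipping.** Tempering keeps the gap below $\bar\Delta$, where Theorem 3.2 gives a linear rate. Without it, even the continuous flow can need time $\Omega(\kappa)$ from some initializations [LC26, Section 1.1.1]. Clipping keeps each step within the range of Theorem 3.1 and preserves positive definiteness.

### 4.2 Convergence without Projection

We use two conditions on the estimator.

**Assumption 2.** Given the past, $\mathbb E|\hat G-G|^2\le\sigma^2$.

**Assumption 3.** Almost surely, $0\preceq\hat H\preceq(\kappa-1)I$.

*Remark.* The papers [WG24, SFH25] use a Bregman notion of variance. Its small-step limit is the variance in Fisher norm, which is within a factor two of ours. Appendix C verifies both assumptions for Monte Carlo gradients in every model satisfying Assumption 1, and for subsampled logistic regression.

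**Theorem 4.1 (Convergence of SNGD).** Let $\beta=1$, and let the block structure be arbitrary. Suppose Assumptions 2 and 3 hold whenever $I\preceq\Sigma^{-1}\preceq\kappa I$. Start from any such $q_0$, for example the prior. For even $T$, run (2) with
$$\gamma_t=\frac{4\kappa}{144\kappa^2+\max\{0,t-T/2\}}.$$
Then
$$\mathbb E[\ell(q_T)-\ell^*]\le(\ell(q_0)-\ell^*)\exp\Big(-\frac T{144\kappa^2}\Big)+\frac{384\kappa^3\sigma^2}T .$$

For $k=1$ this is close to the global results of [LC26]. For $k=d$ it removes the projection and the boundary assumption of [SFH25]. Their box must contain the optimum, and when the optimal variances are of order $1/\kappa$, their constants give a factor of order at least $d\kappa^{10}$ in place of our $\kappa^3$.

### 4.3 Fast Convergence with Tempering

**Theorem 4.2 (Fast Convergence of Temp-SNGD).** Suppose Assumption 2 holds whenever $\Delta_\beta(q)\le\bar\Delta$. With probability at least $1-\delta$, Temp-SNGD returns $q_T$ with $\ell(q_T)-\ell^*\le\varepsilon$. The number of updates is
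$$T=O\left(\frac L\mu\left[S_1\Big(1+\frac{\sigma^2}{\mu\bar\Delta}\Big)\log\frac{2S_1}\delta+S_2\log\frac{S_2+2}\delta\right]+\frac{L\sigma^2}{\mu^2\varepsilon}\log\frac2\delta\right).\tag{3}$$
In particular:

1. For full covariances,
$$T=\tilde O\big(d^{1/2}r^{3/4}(1+\sigma^2)+r^{3/2}\sigma^2/\varepsilon\big).$$
2. For full covariances and exact gradients, one can take $p=1/2$ in every epoch. The guarantee is then deterministic, and
$$T=O\big(d^{1/2}r^{3/4}\Lambda^{5/2}(\Lambda+\log R)+r\Lambda^2\log(1/\varepsilon)\big).$$
3. For the mean-field family with $\kappa\ge d$, we have $T=\tilde O(d\kappa+d\kappa^2\sigma^2/\varepsilon)$.

If Assumption 3 also holds, a suitable $\delta$ gives $\mathbb E[\ell(q_T)-\ell^*]\le2\varepsilon$ with the same $\tilde O$ bounds.

For logistic regression with full covariance, the last term of (3) is $O(\Lambda^3\sigma^2\varepsilon^{-1}\log(2/\delta))$. This is the conjugate rate of [WG24] up to logarithms. Exact gradients of a GLM require only one-dimensional integrals, and with them $\tilde O(\sqrt d)$ iterations suffice.

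The variance $\sigma^2$ may itself depend on $\kappa$. The next result accounts for this.

**Corollary 4.3 (Query Complexity).** Let $k=1$, and use $(\hat g,\hat H)=(\nabla f(z),\nabla^2f(z))$ with one fresh sample $z\sim q$ per update. Then Temp-SNGD attains expected gap $\varepsilon$ with
$$\tilde O\big(\kappa\,(d^{3/2}r^{7/4}+d\,r^{5/2}/\varepsilon)\big)\le\tilde O(\kappa d^{7/2}/\varepsilon)$$
evaluations of $\nabla f$ and $\nabla^2f$.

Theorem 3.1 of [PJC26] exhibits targets with $I\preceq\nabla^2V\preceq\kappa I$, $\nabla V(0)=0$ and $d=\Theta(\log^2\kappa)$. On these targets, every algorithm using pointwise derivatives needs $\kappa\exp(-O(\log^{3/4}\kappa))$ queries to reach a fixed expected accuracy. Corollary 4.3 uses $\kappa\operatorname{polylog}\kappa$ queries on them. Thus one is the optimal exponent of $\kappa$ among bounds polynomial in $d$. Compared with [LC26], the exponent drops from four to one, at the price of a higher power of $d$.

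For exact mean-field gradients, Theorems 4.1 and 4.2 together give $\tilde O(\kappa\min\{\kappa,d\})$ iterations. Constant-step SNGD needs this many.

**Example 2.** Let $k=d\ge3$, $\kappa\ge2$, $j=\min\{d-2,\lfloor\kappa\rfloor-1\}$ and
$$f(z)=\tfrac{\kappa-1}4(z_1+z_2)^2+\tfrac12(z_3+\dots+z_{j+2})^2 .$$
With $\beta=1$ and exact gradients, (2) fixes $\Sigma=(\Pi\nabla^2V)^{-1}$ and maps $m$ to $(I-\gamma\Sigma\nabla^2V)m$. The matrix $\Sigma\nabla^2V$ has eigenvalues $(j+1)/2$ and $2/(\kappa+1)$. Convergence from every mean forces $\gamma<4/(j+1)$. The contraction factor is then at least $1-8/((j+1)(\kappa+1))$.

## 5 Limitations and Future Work

First, we assume a bounded Hessian. This is weaker than the sufficient condition for relative smoothness in [SFH25, Theorem 3.2], but it excludes Poisson regression. Second, Temp-SNGD needs upper bounds on $\kappa$ and $\sigma$. Its numerical constants are not optimized, and we have not tested it empirically. Third, we do not know whether the path-following cost $d^{1/2}r^{3/4}$, or the powers of $d$ in Corollary 4.3, can be reduced.

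## Appendix A. Missing Proofs in Section 3

Put $\vartheta=8\kappa d\,e^{-\Lambda}=1/(16(n+d))$ and $\chi(a)=a-\log(1+a)\ge0$. If $A$ has eigenvalues $a_j$, then
$$\varphi(v)-\varphi(0)-\langle G,v\rangle=\mathcal B(v)+\sum_j\chi(a_j),\tag{4}$$
where $\mathcal B$ is the first-order Taylor remainder of $v\mapsto\mathbb EW(Z+u+AZ)$:
$$\mathcal B(v)=\int_0^1(1-s)\,\mathbb E\big[(u+AZ)^\top\nabla^2W(Z+su+sAZ)\,(u+AZ)\big]\,ds.\tag{5}$$
The function $\mathcal B$ is convex and nonnegative, and $\mathcal B(0)=0$. We will also use $\mathbb E\|u+AZ\|^2=|v|^2$, and $\chi(a)\le a^2$ for $|a|\le1/2$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** Write $q=\mathcal N(m,\Sigma)$ as $(q_\beta)^{(u,A)}$. Let $Y\sim q$ and $Y_\beta\sim q_\beta$ be generated from the same $Z$. Then
$$\tfrac\alpha2\mathbb E\|Y-Y_\beta\|^2+\sum_j\chi(a_j)\le\Delta_\beta(q),\qquad \alpha\|\Sigma\|\le\Big(1+\sqrt{2\Delta_\beta(q)}\Big)^2 .$$

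*Proof.* The first claim follows from (1), (4) and (5) at $q_\beta$, where $G=0$. At that point, $\alpha\operatorname{Cov}(Y_\beta)\preceq\Pi H=I$. The second claim follows from the triangle inequality for the standard deviation of $y^\top Y$, for unit vectors $y$. ∎

**Lemma A.2.** Let $h:\mathbb R^d\to[0,8\kappa d]$ be measurable. For any pair $v=(u,A)$, put $\zeta_v=u^\top Z+Z^\top AZ-\operatorname{tr}A$. Then:

(a) $\mathbb E[h(Z)|\zeta_v|]\le4\Lambda|v|\,(\mathbb Eh(Z)+\vartheta)$.

(b) If $|v|\le1/(8\Lambda)$, then $\displaystyle\frac12\le\frac{\mathbb Eh(Z+u+AZ)+\vartheta}{\mathbb Eh(Z)+\vartheta}\le2$.

*Proof.* (a) By scaling and rotation, assume that $|v|=1/4$ and $A$ is diagonal. Then
$$\mathbb Ee^{\zeta_v}=\prod_j\frac{e^{-a_j}}{\sqrt{1-2a_j}}\exp\frac{u_j^2}{2(1-2a_j)}\le\prod_je^{2a_j^2+u_j^2}\le e^{1/8}.$$
The same holds for $-v$, so $\mathbb Ee^{|\zeta_v|}\le2e^{1/8}\le e$. Since $x\le\Lambda+e^{x-\Lambda-1}$ for all $x$, we obtain $\mathbb E[h|\zeta_v|]\le\Lambda\mathbb Eh+\vartheta$.

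(b) For $s\in[0,1]$, let $C=I+sA$ and $F(s)=\mathbb Eh(su+CZ)+\vartheta$. Differentiating the Gaussian density gives
$$F'(s)=\mathbb E[h(su+CZ)\zeta_{v_s}],\qquad v_s=(C^{-1}u,C^{-1}A).$$
Since $\|A\|\le1/40$, we have $|v_s|\le\frac{40}{39}|v|$. By (a), $|F'/F|\le4\Lambda|v_s|\le20/39<\log2$. ∎

The next lemma is the source of the factor $\sqrt r$.

**Lemma A.3.** Let $\psi$ be $C^2$ with $0\preceq\nabla^2\psi\preceq8\kappa dI$. Put $M=\mathbb E\nabla^2\psi(Z)$. For symmetric $B$, put
$$\mathcal TB=\mathbb E[(Z^\top BZ-\operatorname{tr}B)\nabla^2\psi(Z)].$$
Then:

(a) $\mathbb E[(BZ)^\top\nabla^2\psi(Z)BZ]=\operatorname{tr}(BMB)+\langle B,\mathcal TB\rangle$.

(b) $|y^\top(\mathcal TB)y|\le4\Lambda\|B\|_F\,y^\top(M+\vartheta I)y$ for all $y$.

(c) If $\psi(x)=\psi(Qx)$ for an orthogonal projector $Q$ of rank at most $r$, then
$$\langle B,\mathcal TB\rangle\le4\sqrt r\Lambda\big(\operatorname{tr}(BMB)+\vartheta\|B\|_F^2\big).$$

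*Proof.* The tensor $t_{ijab}=\mathbb E[(Z_iZ_j-\delta_{ij})\partial_{ab}\psi(Z)]$ is symmetric in all four indices. Indeed, if $\psi$ is first convolved with a Gaussian, two integrations by parts identify it with $\mathbb E\,\partial_{ijab}\psi(Z)$. Dominated convergence removes the convolution.

It follows that $\mathcal T$ is self-adjoint and that $\sum B_{ai}B_{bj}t_{ijab}=\langle B,\mathcal TB\rangle$. This proves (a). Part (b) is Lemma A.2(a) with $h=y^\top\nabla^2\psi\,y$ and $\|y\|=1$.

For (c), conditioning on $QZ$ shows that $\langle B,\mathcal TB\rangle$ is unchanged when $B$ is replaced by $QBQ$. Since $M=QMQ$, the right side of (c) does not increase under this replacement. We may therefore work with symmetric matrices on the range of $Q$.

On this space, put $P=(M+\vartheta I)^{1/2}$ and $\mathcal MB=PBP$. The operator $\mathcal M$ is self-adjoint and positive definite. By (b),
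$$\|\mathcal M^{-1}\mathcal TB\|_F\le\sqrt r\,\|P^{-1}(\mathcal TB)P^{-1}\|\le4\sqrt r\Lambda\|B\|_F .$$
The self-adjoint operator $\mathcal M^{-1/2}\mathcal T\mathcal M^{-1/2}$ is similar to $\mathcal M^{-1}\mathcal T$, so its eigenvalues are at most $4\sqrt r\Lambda$. Hence
$$\langle B,\mathcal TB\rangle\le4\sqrt r\Lambda\operatorname{tr}(BPBP)\le4\sqrt r\Lambda\|PB\|_F^2,$$
which is (c). ∎

**Lemma A.4.** Suppose $\alpha\|\Sigma\|\le6d$, and put $b=1+|G|$. If $A=\Pi A$ and $|(u,A)|\le1/(8\Lambda)$, then
$$\mathcal B(u,A)\le b\Big(3k\|u\|^2+15\Lambda\min\{\sqrt r\|A\|_F^2,\|A\|_1^2\}\Big),\qquad \mathcal B(u,0)\ge\tfrac14u^\top(H-\vartheta I)u .$$

*Proof.* By (1), $\nabla^2W\preceq6\kappa dI$. Fix $s\in[0,1]$, and put $C=I+sA$ and $H_s=\mathbb E\nabla^2W(su+CZ)$. Lemma A.2(b), applied to $y^\top\nabla^2W\,y$ for unit vectors $y$, gives
$$\tfrac12(H-\vartheta I)\preceq H_s\preceq2H+\vartheta I .$$
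The lower bound on $\mathcal B(u,0)$ follows from (5).

For the upper bound, note that $\Pi H\preceq bI$, and that $H\preceq k\Pi H$ because $H\succeq0$. Therefore
$$u^\top H_su\le3kb\|u\|^2,\qquad \operatorname{tr}(AH_sA)\le2\operatorname{tr}(A^2\,\Pi H)+\vartheta\|A\|_F^2\le2.1\,b\|A\|_F^2 .$$

It remains to bound $\Theta_s=\mathbb E[(AZ)^\top\nabla^2W(su+CZ)AZ]$. Put $\psi(x)=W(su+Cx)$ and $B=C^{-1}A$. Since $\|A\|\le1/40$, we have $\nabla^2\psi\preceq8\kappa dI$. Also, the Frobenius and nuclear norms of $B$ are at most $40/39$ times those of $A$. In the notation of Lemma A.3, $M=CH_sC$ and $\operatorname{tr}(BMB)=\operatorname{tr}(AH_sA)$. Part (a) gives
$$\Theta_s=\operatorname{tr}(AH_sA)+\langle B,\mathcal TB\rangle .$$

We bound the last term in two ways. First, $\psi$ is a sum of $n+d$ convex functions, namely $n$ likelihood terms and $d$ squares of affine functions. Each depends on at most $r$ linear forms, and each has Hessian at most $\nabla^2\psi$. Summing Lemma A.3(c) over them gives
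$$\langle B,\mathcal TB\rangle\le4\sqrt r\Lambda\Big(2.1\,b\|A\|_F^2+\tfrac1{16}\|B\|_F^2\Big)\le10\sqrt r\Lambda b\|A\|_F^2 .$$

Second, $A$ has an orthonormal eigenbasis $(y_j)$ with each $y_j$ supported in one block. These vectors also diagonalize $B$ and $C$, and they satisfy $y_j^\top(M+\vartheta I)y_j\le2.2\,b$. Expanding $B$ in this basis and using Lemma A.3(b) gives
$$\langle B,\mathcal TB\rangle\le8.8\,\Lambda b\|B\|_F\|B\|_1\le10\Lambda b\|A\|_1^2 .$$

Thus $\Theta_s\le15\Lambda b\min\{\sqrt r\|A\|_F^2,\|A\|_1^2\}$. The expectation in (5) is at most $2u^\top H_su+2\Theta_s$, and integrating finishes the proof. ∎

### A.2 Proof of Theorem 3.1: Smoothness

Lemma A.1 gives $\alpha\|\Sigma\|\le(1+\sqrt{2d})^2\le6d$. Since $4/L\le1/(8\Lambda)$, Lemma A.4 bounds the right side of (4) by
$$b\big(3k\|u\|^2+16\sqrt r\Lambda\|A\|_F^2\big)\le\tfrac L2b|v|^2 .$$
Taking $v=-G/(Lb)$ yields $|G|^2\le2L\Delta_\beta(q)(1+|G|)$, which implies the second claim. ∎

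### A.3 Proof of Theorem 3.2: PL Inequality

**The case $k\ge2$.** If $|G|\ge1/2$, then $|G|^2\ge\mu\bar\Delta$. Otherwise $\frac12I\preceq\Pi H\preceq\kappa\alpha\Sigma$, so $\nabla^2W\succeq\alpha\Sigma\succeq I/(2\kappa)$. Then $\varphi$ is $1/(2\kappa)$-strongly convex, and $\Delta_\beta(q)\le\kappa|G|^2$.

**The case $k=1$.** Since $\mu\bar\Delta=(600\Lambda)^{-2}$, we may assume $|G|\le1/(600\Lambda)$. Then $b\le16/15$, $H\succeq\frac{15}{16}I$ and $\alpha\Sigma\preceq H\preceq2I$. In particular, Lemma A.4 applies.

Choose $v=(u,A)$ with $q^v=q_\beta$, and let $\mathcal E\ge0$ be the right side of (4). Then
$$\Delta_\beta(q)\le|G||v|-\mathcal E.\tag{6}$$
We bound $|v|$ in terms of $\mathcal E$.

Split $A=A_1+A_2$ spectrally, where $A_1$ carries the eigenvalues in $(-1,1]$ and $A_2$ those above $1$. We have $\chi(a)\ge a^2/4$ on the first range and $\chi(a)\ge a/4$ on the second. Hence
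$$\|A_1\|_F^2\le4\mathcal E,\qquad\|A_2\|_1\le4\mathcal E,\qquad\|A\|_F\le(\sqrt r\Lambda\mathcal E)^{1/2}+\Lambda\mathcal E.\tag{7}$$

Suppose $\|u\|>\|A\|_F$, and set $s=\min\{1,1/(8\Lambda\|u\|)\}$. The pair $(su/3,0)$ is the average of $sv$, $(0,-sA_1)$ and $(0,-sA_2)$. By convexity and $\mathcal B(0)=0$,
$$3\mathcal B(su/3,0)\le s\mathcal B(v)+\mathcal B(0,-sA_1)+\mathcal B(0,-sA_2).$$
Here $\mathcal B(v)\le\mathcal E$, and the other three arguments have norm at most $1/(8\Lambda)$. Lemma A.4 and (7) give
$$\tfrac1{16}s^2\|u\|^2\le s\mathcal E+64\sqrt r\Lambda s^2\mathcal E+256\Lambda s^2\mathcal E^2 .$$
Using $1/s\le1+8\Lambda\|u\|$, we obtain
$$\|u\|^2\le128\Lambda\mathcal E\|u\|+1040\sqrt r\Lambda\mathcal E+4096\Lambda\mathcal E^2 .$$
It follows that $\|u\|\le33(\sqrt r\Lambda\mathcal E)^{1/2}+160\Lambda\mathcal E$. By (7), this also holds when $\|u\|\le\|A\|_F$.

Therefore $|v|\le34(\sqrt r\Lambda\mathcal E)^{1/2}+161\Lambda\mathcal E$. Substituting in (6),
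$$\Delta_\beta(q)\le34|G|(\sqrt r\Lambda\mathcal E)^{1/2}-\tfrac12\mathcal E\le578\sqrt r\Lambda|G|^2\le|G|^2/\mu .\qquad∎$$

## Appendix B. Missing Proofs in Section 4

Let $J(u,A)=(u,A/2)$, so that $\langle G,JG\rangle\ge|G|^2/2$. Let $w=(w_1,w_2)$ be $\hat G$ multiplied by the step size in use. If $\|w_2\|\le1/2$, update (2) produces $q^v$ with
$$v=\big(-(I+w_2)^{-1}w_1,\ (I+w_2)^{-1/2}-I\big).$$
Since $0\le(1+x)^{-1/2}-1+x/2\le x^2$ for $|x|\le1/2$, we can write
$$v=-Jw+(e_1,e_2),\qquad\|e_1\|\le2\|w_2\|\|w_1\|,\qquad0\preceq e_2\preceq w_2^2.\tag{8}$$

### B.1 Proof of Theorem 4.1: Convergence of SNGD

By Assumption 3, update (2) preserves $I\preceq\Sigma^{-1}\preceq\kappa I$. Thus $\kappa^{-1}I\preceq\nabla^2W\preceq\kappa I$. Writing $\Delta=\ell(q)-\ell^*$, we get $|G|^2\ge2\Delta/\kappa$ and $\mathcal B(v)\le\kappa|v|^2/2$.

The matrix parts of $G$ and $\hat G$ have operator norm at most $\kappa$, and $\gamma\le1/(36\kappa)$. So (8) applies, $|v|\le2|w|$, and the right side of (4) is at most $6\kappa|w|^2$. Moreover,
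$$\langle G,(e_1,e_2)\rangle\le2\gamma\kappa|G||w|+\kappa|w|^2\le\kappa\gamma^2|G|^2+2\kappa|w|^2 .$$
Since $\mathbb E|w|^2\le\gamma^2(|G|^2+\sigma^2)$, the next gap satisfies
$$\mathbb E\Delta_+\le\Delta-\Big(\frac\gamma2-9\kappa\gamma^2\Big)|G|^2+8\kappa\gamma^2\sigma^2\le\Big(1-\frac\gamma{2\kappa}\Big)\Delta+8\kappa\gamma^2\sigma^2 .$$

Put $x_t=\mathbb E[\ell(q_t)-\ell^*]$ and $t_0=144\kappa^2$. The constant-step phase gives $x_{T/2}\le x_0e^{-T/t_0}+\frac49\kappa\sigma^2$. For $t\ge T/2$, put $j=t_0+t-T/2$. The recursion gives
$$j^2x_{t+1}\le(j-1)^2x_t+128\kappa^3\sigma^2 .$$
Telescoping,
$$x_T\le\min\{1,2t_0/T\}\,x_{T/2}+\frac{256\kappa^3\sigma^2}T\le x_0e^{-T/t_0}+\frac{384\kappa^3\sigma^2}T.\qquad∎$$

### B.2 One Epoch Halves the Gap

**Lemma B.1.** Let $0<\epsilon\le\bar\Delta/2$ and $p\in(0,1)$. If $\mathsf{Epoch}(\beta,\epsilon,p)$ starts with $\Delta_\beta\le\epsilon$, then it ends with $\Delta_\beta\le\epsilon/2$ with probability at least $1-p$.

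*Proof.* Put $c=10^{-5}$. We have $\rho\le1$, $\tau\ge64\sigma$, $\sigma^2/\tau\le\rho/32$ and $L\gamma\tau\le c\rho$.

In Steps 1–3 we condition on an iterate with gap $\Delta\le2\epsilon$. Since $2\epsilon\le\bar\Delta\le d$, Theorem 3.1 applies and $|G|^2\ge\mu\Delta$. Write
$$y=\hat G\min\{1,\tau/|\hat G|\},\qquad\Gamma=|G|\min\{|G|,\tau\}.$$

*Step 1: one update.* Here $w=\gamma y$ and $|w|\le c/L$. By (8), $|v+Jw|\le2|w|^2$ and $|v|\le1.1|w|$. Theorem 3.1 gives $\Delta_+-\Delta\le\xi_1+\xi_2$, where
$$\xi_1=-\gamma\langle G,Jy\rangle,\qquad\xi_2=L(1+|G|)\gamma^2|y|^2 .$$

*Step 2: the clipped estimator.* We claim that
$$\mathbb E\langle G,Jy\rangle\ge\frac\Gamma{10}-\frac{\rho^2}{1024},\qquad\mathbb E|y|^2\le\Gamma+\sigma^2,\qquad|G|\,\mathbb E|y|^2\le\tau(2\Gamma+\rho^2).\tag{9}$$

If $|G|\le\tau/2$, then
$$|\mathbb Ey-G|\le\mathbb E(|\hat G-G|-\tau/2)_+\le\frac{\sigma^2}{2\tau}\le\frac\rho{64}.$$
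Hence $\mathbb E\langle G,Jy\rangle\ge|G|^2/2-|G|\rho/64\ge|G|^2/4-\rho^2/4096$.

If $|G|>\tau/2$, Chebyshev's inequality gives $|\hat G-G|\le|G|/4$ with probability at least $63/64$. On this event, $\langle G,J\hat G\rangle\ge|G|^2/4$ and the clipping factor is at least $\tau/(2|G|)$. Off this event, $\langle G,Jy\rangle\ge-\tau|G|$. Thus
$$\mathbb E\langle G,Jy\rangle\ge\Big(\frac{63}{512}-\frac1{64}\Big)\tau|G|\ge\frac\Gamma{10}.$$

The other two bounds in (9) follow from $|y|\le\tau$ when $|G|\ge\tau$. When $|G|<\tau$, they follow from $\mathbb E|y|^2\le|G|^2+\sigma^2$ and $|G|\sigma^2\le\tau|G|\rho\le\tau(\Gamma+\rho^2)$.

*Step 3: exponential moment.* Let $\lambda=4\iota/\epsilon$. Theorem 3.1 gives $|G|\le4L\epsilon+2\sqrt{L\epsilon}$, so
$$\lambda|\xi_1|\le\lambda\gamma\tau|G|\le16c\rho+8c\sqrt{\mu/L}\le24c,\qquad\lambda\xi_2\le28c^2 .$$
By (9),
$$\mathbb E\xi_2\le c\gamma(3\Gamma+2\rho^2),\qquad\lambda\mathbb E\xi_1^2\le24c\gamma(2\Gamma+\rho^2).$$
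We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $2\lambda\xi_2^2\le\xi_2$. This gives
$$\lambda^{-1}\log\mathbb Ee^{\lambda(\Delta_+-\Delta)}\le\mathbb E\xi_1+2\mathbb E\xi_2+2\lambda\mathbb E\xi_1^2\le\gamma\Big(\frac{\rho^2}{200}-\frac\Gamma{20}\Big).$$
If $\Delta\ge\epsilon/4$, then $\Gamma\ge\rho^2/4$, and the right side is at most $-\gamma\rho^2/200$. Put $\theta=\lambda\gamma\rho^2/200\le1$. Treating $\Delta\ge\epsilon/4$ and $\Delta<\epsilon/4$ separately, and using $e^\theta-e^{-\theta}\le3\theta$, we obtain
$$\mathbb Ee^{\lambda\Delta_+}\le e^{-\theta}e^{\lambda\Delta}+3\theta e^\iota.\tag{10}$$

*Step 4: the whole epoch.* Let $\Delta^{(t)}$ be the gap after $t$ updates, and let $\nu$ be the first $t$ with $\Delta^{(t)}>2\epsilon$. The choice of $N$ gives $4\iota\le\theta N\le8\iota$. Iterating (10),
$$\mathbb Ee^{\lambda\Delta^{(\min\{N,\nu\})}}\le e^{4\iota}+24\iota e^\iota,$$
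$$\mathbb E\big[e^{\lambda\Delta^{(N)}}\mathbf 1_{\nu>N}\big]\le e^{4\iota-\theta N}+\frac{3\theta e^\iota}{1-e^{-\theta}}\le7e^\iota .$$
By Markov's inequality, $\mathbb P(\nu\le N)\le e^{-8\iota}(e^{4\iota}+24\iota e^\iota)\le3e^{-\iota}$ and $\mathbb P(\nu>N,\ \Delta^{(N)}>\epsilon/2)\le7e^{-\iota}$. These bounds sum to $p$. ∎

### B.3 Changing the Temperature

**Lemma B.2.** If $\Delta_\beta(q)\le\epsilon_0/2$ and $\beta\le\beta'\le\min\{1,(1+\eta)\beta\}$, then $\Delta_{\beta'}(q)\le\epsilon_0$.

*Proof.* Let
$$K(q)=D_{\rm KL}(q\,\|\,q_{\rm ref})=\frac{\mathbb E_q\|z\|^2}{2R^2}-\frac12\log\det\Sigma+\text{const}.$$
We first show that every $q\in\mathcal Q$, with $\Delta=\Delta_\beta(q)$, satisfies
$$|K(q)-K(q_\beta)|\le\sqrt{18d\Delta}+2\Delta.\tag{11}$$
Use the notation of Lemma A.1.

For the entropy term, we have $|\log(1+a)|\le\sqrt{2\chi(a)}+\chi(a)$. For $a\ge0$, this follows from $\chi(a)\ge\frac12\log^2(1+a)$. For $a<0$, it follows from $|\log(1+a)|=|a|+\chi(a)$ and $\chi(a)\ge a^2/2$. By Cauchy–Schwarz, the entropy terms differ by at most $\sqrt{2d\Delta}+\Delta$.

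For the second moment, put $x^2=\mathbb E\|Y_\beta\|^2$. Since $G=0$ at $q_\beta$, Stein's lemma and strong convexity give
$$d=\mathbb E\langle\nabla V_\beta(Y_\beta),Y_\beta\rangle\ge\alpha x^2-\beta\|\nabla f(0)\|x .$$
By (1), $x^2\le dR^2+R\sqrt d\,x$, so $x\le2R\sqrt d$. Lemma A.1 also gives $\mathbb E\|Y-Y_\beta\|^2\le2R^2\Delta$. Hence the second-moment terms differ by at most $2\sqrt{2d\Delta}+\Delta$. This proves (11).

Now write $\beta'=(1+s)\beta$ with $0\le s\le\eta\le1/10$. Then $\ell_{\beta'}=(1+s)\ell_\beta-sK$. Put $\Delta'=\Delta_\beta(q_{\beta'})$, and apply (11) to both $q$ and $q_{\beta'}$:
$$\begin{aligned}\Delta_{\beta'}(q)&=(1+s)(\Delta-\Delta')+s\big(K(q_{\beta'})-K(q)\big)\\&\le(1+3s)\Delta+s\sqrt{18d\Delta}+\Big[s\sqrt{18d\Delta'}-(1-s)\Delta'\Big].\end{aligned}$$
The bracket is at most $5\eta^2d$ for every $\Delta'\ge0$. The total is therefore at most $(0.65+0.3+0.05)\epsilon_0=\epsilon_0$. ∎

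### B.4 Proof of Theorem 4.2: Fast Convergence of Temp-SNGD

**Initialization.** Strong convexity of $V$ gives $\ell^*\ge V(0)-\|\nabla f(0)\|^2/2$. Together with $\nabla^2V\preceq\kappa I$, this yields
$$\ell(q)-\ell^*\le R\sqrt d\,\|m\|+\tfrac\kappa2\big(\|m\|^2+\operatorname{tr}\Sigma\big)-\tfrac12\log\det\Sigma+\tfrac12dR^2.\tag{12}$$
In particular, $\ell(q_{\rm ref})-\ell^*\le\kappa dR^2$. Since $K\ge0=K(q_{\rm ref})$, we get $\Delta_{\beta_0}(q_{\rm ref})\le\beta_0\kappa dR^2=\epsilon_0$.

**Accuracy.** Apply Lemmas B.1 and B.2 alternately. If every epoch succeeds, the first phase ends with $\ell(q)-\ell^*\le\epsilon_0$. The second phase then ends with gap at most $2^{-S_2}\epsilon_0\le\varepsilon$. The failure probabilities sum to at most $\delta/2+\delta\pi^2/24<\delta$.

**Iteration count.** An epoch has length
$$N=O\Big(\frac L\mu\Big(1+\frac{\sigma^2}{\mu\epsilon}\Big)\log\frac{10}p\Big).$$
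In the second phase, put $i=S_2-j\ge1$. Then $1/\epsilon\le2^{1-i}/\varepsilon$, and $\sum_{i\ge1}2^{-i}\log(40i^2/\delta)=O(\log(2/\delta))$. Summing over all epochs gives (3). Items 1 and 3 follow by substituting $L,\mu,\bar\Delta$ and
$$S_1=O\big(\sqrt{d/\bar\Delta}\,(\Lambda+\log R)\big).$$

With exact gradients an epoch is deterministic, so success with probability at least $1/2$ means certain success. Then $T=O((L/\mu)(S_1+S_2))$, which gives item 2.

**Expectation.** Under Assumption 3, update (2) preserves $R^{-2}I\preceq\Sigma^{-1}\preceq\kappa I$. Every clipped update has $|v|\le1$, so it moves the mean by at most $R$. By (12), $\ell(q_T)-\ell^*\le3\kappa dR^2T^2$ almost surely. Therefore
$$\mathbb E[\ell(q_T)-\ell^*]\le\varepsilon+3\kappa dR^2T^2\delta .$$
By (3), $T\le T_*\log(2/\delta)$, where $T_*$ is polynomial in the problem parameters and independent of $\delta$. Taking $\delta$ to be a small constant multiple of $(\varepsilon/(\kappa dR^2T_*^2))^2$ makes the second term at most $\varepsilon$. This choice costs only logarithmic factors. ∎

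## Appendix C. Variance of the Gradient Estimators

**Monte Carlo gradients and proof of Corollary 4.3.** Let $(\hat g,\hat H)=(\nabla f(z),\nabla^2f(z))$ with $z\sim q$. Assumption 3 is immediate. The function $F(x)=\beta f(m+\Sigma^{1/2}x)$ satisfies $0\preceq\nabla^2F\preceq\nabla^2W$. Apply the Gaussian Poincaré inequality to $\nabla F$, and bound the variance of $\Pi\nabla^2F$ by its second moment. This gives
$$\mathbb E|\hat G-G|^2\le2\,\mathbb E\|\nabla^2F(Z)\|_F^2\le2\kappa\alpha\|\Sigma\|\operatorname{tr}H .$$
In the setting of Theorem 4.1, the right side is at most $2\kappa^2d$.

Now let $k=1$ and $\Delta_\beta(q)\le\bar\Delta$. Lemma A.1 gives $\alpha\|\Sigma\|\le1.1\sqrt r$. Since $2L\bar\Delta\le r/9$, Theorem 3.1 gives $|G|\le r/2$. Hence $\operatorname{tr}H\le d+\sqrt d\,|G|\le1.5\,d\sqrt r$. So Assumption 2 holds with $\sigma^2=4\kappa dr$. Theorem 4.2, applied with accuracy $\varepsilon/2$, proves the corollary. ∎

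**Subsampled logistic regression.** Let $a=\max_i\|x_i\|$. Sample one index uniformly and one point $z\sim q$, and multiply the derivatives of that likelihood term by $n$. Then $\|\hat g\|\le na$, $\hat H\succeq0$ and $\|\hat H\|_F\le na^2/4$. Thus Assumption 3 holds with the $\kappa$ of Example 1.

Wherever $\alpha\|\Sigma\|\le\omega$, Assumption 2 holds with
$$\sigma^2=\omega n^2a^2+\omega^2n^2a^4/16 .$$
One can take $\omega=1$ in Theorem 4.1. By Lemma A.1, one can take $\omega=2$ in Theorem 4.2 when $k=1$, and $\omega=6d$ otherwise. Averaging independent copies of the estimator divides $\sigma^2$ by their number.
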